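\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\boole}[1]{\langle #1\rangle_{\rm b}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\spw}{s^{\rm pw}}
\newcommand{\stw}{s^{\rm tw}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\rN}{\mathsf{N}}
\newcommand{\DR}{\mathsf{DR}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\df}{def}

\begin{document}
\begin{frontmatter}

\title{How Much of an Infinite Domain Do CSPs of Bounded Pathwidth and Treewidth Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

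\begin{abstract}
Dabrowski, Jonsson, Ordyniak and Osipov used the patchwork property to show that many infinite-domain constraint satisfaction problems (CSPs) are, like finite-domain ones, fixed-parameter tractable parameterized by treewidth. We ask how much of the infinite domain is needed when the width is small. A \emph{sample} is a finite set of values, chosen in advance, in which every satisfiable instance with at most $n$ variables and width at most $w$ has a solution.

For pathwidth we prove a dichotomy that covers all finite patchwork languages and all finite $\omega$-categorical languages. If the model-complete core does not have the strict order property, then for each $w$ one finite sample serves all $n$. Otherwise, for each sufficiently large fixed $w$, the smallest samples have size between $\Omega(n)$ and $n(\log n)^{O(1)}$.

Treewidth behaves differently. Samples remain polynomial for fixed $w$, but for RCC5, RCC8 and partial-order time the smallest ones have size $(n/w)^{\Theta(w)}$ whenever $11\le w\le n/2$. The lower bounds in these two results are unconditional, and they apply to every finite template that gives the correct answers on the instances in question.
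\end{abstract}

\end{frontmatter}

\section{Introduction}

An instance of the constraint satisfaction problem CSP$(\Gamma)$ consists of variables and of constraints built from the relations of a language $\Gamma$, and it asks for an assignment that meets all constraints. Temporal and spatial reasoning lead to languages whose values are time points, intervals or regions, so the domain is infinite. Many of these problems are NP-hard, and a standard remedy is to bound the treewidth $w$ of the primal graph.

Over a finite domain, the problem is fixed-parameter tractable (fpt) in $w$ and the domain size~\cite{GSS}. Bodirsky \& Dalmau~\cite{BD} obtained a polynomial-time algorithm for each fixed $w$ when $\Gamma$ is $\omega$-categorical. Dabrowski et al.~\cite{DJOO} obtained an fpt algorithm when $\Gamma$ is defined from finitely many basic relations that have the \emph{patchwork property} and a decidable CSP. Their result covers Allen's Interval Algebra, RCC5, RCC8 and phylogeny problems, and it has since been extended to maximum satisfiability~\cite{Fichte}.

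The patchwork algorithm keeps a bounded number of records for each bag, just as it would over a finite domain. Is there a small finite domain behind it? More precisely, how many values must be selected \emph{in advance} so that every satisfiable instance with at most $n$ variables and width at most $w$ has a solution among them? We call such a selection a \emph{sample}.

Without a width restriction, samples were introduced by Bodirsky, Macpherson \& Thapper~\cite{BMT} and studied further in~\cite{BG,Sampling}; small-domain encodings in verification~\cite{PRSS} are a related idea. Unrestricted samples can be of exponential size~\cite{BG}. For partial orders they correspond to universal posets, whose size is an active topic~\cite{BGS,BGN}. Under structural restrictions, the closest results concern graphs. The restricted dualities of Ne\v{s}et\v{r}il \& Ossona de Mendez~\cite{NO} provide finite templates on classes of bounded expansion for problems given by finitely many connected obstructions. Graphs of bounded treewidth have induced-universal graphs with $n^{1+o(1)}$ vertices~\cite{GL}. The latter do not yield samples, because a sample must itself be satisfiable; Bastide et al.~\cite{Faithful} study a similar requirement for minor-closed classes. We know of no earlier study of sample sizes for general infinite-domain CSPs at bounded pathwidth or treewidth.

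Our first main result (Theorem~\ref{thm:dichotomy}) is a dichotomy for pathwidth. It applies to every finite language that is $\omega$-categorical or defined from basic relations with the patchwork property. Either each pathwidth has a single finite sample, or the optimal size is $n^{1+o(1)}$ for every sufficiently large fixed pathwidth. The dividing line is a classical one from model theory, the \emph{strict order property} of the model-complete core. In the first case, the CSP at each fixed pathwidth simply is a finite-domain CSP. In the second case it is not, but neither the language nor the width affects the exponent of $n$.

Our second main result (Theorem~\ref{thm:rcc}) shows that the exponent can depend on treewidth. For RCC5, RCC8 and partial-order time, the optimal size is $(n/w)^{\Theta(w)}$ for $11\le w\le n/2$. Hence the improvement from $n^{f(w)}$ to $f(w)\cdot n^{O(1)}$ that patchwork gives for the running time is impossible for the domain size. This holds even if the finite template need not be a part of the original one, and it requires no complexity-theoretic assumption.

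After the preliminaries in Section~\ref{sec:prelim}, the article has two parts. The first part (Sections~\ref{sec:main} and~\ref{sec:lower}) treats pathwidth. We construct samples from factorisation forests in the semigroup of definable relations, and then prove lower bounds that match up to polylogarithmic factors. The second part (Section~\ref{sec:tw}) treats treewidth. We give a general polynomial bound, show that the pathwidth dichotomy does not carry over, and determine the sample size for the three calculi. The main step there is an entropy inequality for labellings of coloured trees.

\section{Preliminaries}\label{sec:prelim}

This section fixes the terminology, which largely follows~\cite{DJOO}. Logarithms have base $2$, and $[m]=\{1,\ldots,m\}$.

\subsection{Constraint Satisfaction and Samples}

A \emph{language} $\Gamma$ is a relational structure with a domain $D$. It is a \emph{finite language} if it has finitely many relations. An instance of CSP$(\Gamma)$ can be viewed as a finite structure with the signature of $\Gamma$, and its solutions are then the homomorphisms to $\Gamma$. Two variables are adjacent in the \emph{primal graph} if some constraint contains both.

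A \emph{tree decomposition} assigns a bag of variables to each node of a tree, so that every constraint lies within a bag and the nodes containing any given variable form a non-empty subtree. Its width is the largest bag size minus one. The \emph{treewidth} of an instance is the least width of a tree decomposition, and the \emph{pathwidth} is the least width when the tree is a path. We write $\TW(n,w)$ and $\PW(n,w)$ for the classes of instances with at most $n$ variables and with treewidth, respectively pathwidth, at most $w$. We allow $n=\infty$, which means that the number of variables is unrestricted.

\begin{definition}
Let $\mathcal K$ be a class of instances of CSP$(\Gamma)$. A finite set $S\subseteq D$ is a \emph{sample} for $\mathcal K$ if every satisfiable instance in $\mathcal K$ has a solution with all values in $S$. A structure $\F$ with a finite domain \emph{simulates} $\Gamma$ on $\mathcal K$ if the same members of $\mathcal K$ are satisfiable over $\F$ and over $\Gamma$.
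\end{definition}

Let $\spw_\Gamma(n,w)$ and $\stw_\Gamma(n,w)$ be the least sizes of samples for $\PW(n,w)$ and $\TW(n,w)$. The substructure induced by a sample simulates $\Gamma$, so a lower bound on the domain size $|\F|$ of simulating structures is also a lower bound for samples.

Suppose that $\F$ simulates $\Gamma$ on $\mathcal K$ and is itself a satisfiable instance. Then the image of any solution of $\F$ is a sample for $\mathcal K$. In particular, languages with the same satisfiable instances have the same optimal sample sizes, and we may choose freely between them.

\subsection{Patchwork and $\omega$-categoricity}

A countable structure is \emph{$\omega$-categorical} if its automorphism group has finitely many orbits on $k$-tuples for every $k$. In such a structure, a relation is first-order definable exactly when it is invariant under all automorphisms~\cite{Hodges}. Definitions never use parameters. We say that a finite language $\Gamma$ \emph{has an $\omega$-categorical template} if some $\omega$-categorical structure has the same satisfiable instances.

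A formula is \emph{primitive positive} (pp) if it is an existentially quantified conjunction of atomic formulas, possibly including equalities. If $\Gamma$ has an $\omega$-categorical template, then it has a distinguished one, its \emph{model-complete core} $\Gamma^{\rm c}$. This structure is unique up to isomorphism, and every orbit of tuples is pp-definable in it~\cite{Cores,Book}.

A finite language $\A$ is \emph{JEPD} if, for each arity $k$ that occurs in $\A$, its $k$-ary relations partition $D^k$. An instance is \emph{complete} if it has a constraint on every tuple of variables of each such arity. The language has the \emph{patchwork property}~\cite{LM} if any two complete satisfiable instances that coincide on their common variables have a satisfiable union. We write $\boole{\A}$ for the set of relations defined by quantifier-free formulas that use only the relations of $\A$. A \emph{patchwork language} is a finite $\Gamma\subseteq\boole{\A}$, where $\A$ is finite, JEPD and has the patchwork property. The link between patchwork and amalgamation is well known (see~\cite{BR,DJOO}), and we need the following form of it.

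\begin{proposition}\label{prop:patch}
Every patchwork language has an $\omega$-categorical template.
\end{proposition}
\begin{proof}
View the complete satisfiable instances of CSP$(\A)$ as structures. In each of them, every tuple of a relevant arity lies in exactly one relation. Their class is closed under substructures. It has amalgamation, also over the empty set: the union of two members that coincide on their intersection has a solution, and adding all constraints that this solution satisfies gives an amalgam. The Fra\"iss\'e limit $\A'$ of the class is homogeneous with a finite signature, and hence $\omega$-categorical~\cite{Hodges}. The same complete instances are satisfiable over $\A$ and $\A'$. Thus, interpreting the formulas that define $\Gamma$ in $\A'$ gives the required template.
\end{proof}

\subsection{Qualitative Spatial and Temporal Reasoning}

A \emph{region} is a non-empty subset $x$ of a topological space that equals the closure of its interior $x^\circ$. We use four predicates on regions:
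\[
\begin{array}{llll}
\rP(x,y): & x\subseteq y, \qquad & \DR(x,y): & x^\circ\cap y^\circ=\varnothing,\\
\rN(x,y): & x\subseteq y^\circ, & \DC(x,y): & x\cap y=\varnothing.
\end{array}
\]
The basic relations $\B_{\rm RCC5}$ are equality, proper inclusion and its converse, $\DR$, and partial overlap (none of the others). The basic relations $\B_{\rm RCC8}$ are obtained by splitting $\DR$ according to $\DC$, and the two proper inclusions according to $\rN$. An instance is satisfiable if it has a solution by regions of some topological space. Both calculi have $\omega$-categorical templates~\cite{BW}.

The basic relations $\B_{\rm PTA}$ of \emph{partial-order time} are $=$, $<$, $>$ and incomparability, and an instance is satisfiable if it has a solution in some partial order. Every finite partial order is isomorphic to the family of its principal down-sets, which are regions in a discrete space. We may therefore read $<$ as proper inclusion of regions. With this convention, all three calculi lie in $\boole{\B_{\rm RCC8}}$.

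\section{The Main Construction}\label{sec:main}

In this section we construct samples for instances of bounded pathwidth. Their size depends on the following property.

\begin{definition}
A structure has the \emph{strict order property} if, for some $k$, it has a definable strict partial order on $k$-tuples with arbitrarily long finite chains.
\end{definition}

We begin with a lemma that lets us move a solution to other values, one bag at a time.

\begin{lemma}\label{lem:move}
Let $g$ be a solution of an instance of CSP$(\Gamma)$. Consider a tree decomposition with at least two nodes in which the bag of each node $t$ is listed, with repetitions allowed, as a $k$-tuple $\bar x_t$. Suppose that $a_t\in D^k$ are tuples such that $(a_s,a_t)$ and $(g(\bar x_s),g(\bar x_t))$ lie in the same orbit for every edge $st$. Then $\bar x_t\mapsto a_t$ defines a solution.
\end{lemma}
\begin{proof}
Tuples in one orbit satisfy the same equalities. Hence all occurrences of a variable in two adjacent bags receive the same value. The bags containing the variable form a subtree, so the assignment is well defined. On each bag it equals $g$ followed by an automorphism, so it satisfies all constraints.
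\end{proof}

Let $M$ be a finite semigroup, and write $[u]\in M$ for the product of a non-empty word $u$ over $M$. Single letters have \emph{height} $0$. A word has height at most $h+1$ if
\begin{itemize}
\item it has height at most $h$, or
\item it is a concatenation of two words of height at most $h$, or
\item it is a concatenation of any number of words of height at most $h$ that all have the same product $e$, where $ee=e$.
\end{itemize}

\begin{theorem}[Simon~\cite{Simon}]\label{thm:simon}
Every non-empty word over $M$ has height at most $9|M|$.
\end{theorem}

Boja\'nczyk \& Pilipczuk~\cite{BP} applied this theorem to path decompositions for a different purpose. We combine it with a halving recursion of the kind used for universal trees~\cite{Czerwinski}.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a finite $\omega$-categorical language.
\begin{enumerate}
\item There is a function $f$ such that $\spw_\Gamma(n,w)\le f(w)\cdot n(\log 2n)^{f(w)}$ for all $n\ge1$ and all $w$.
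\item If $\Gamma$ does not have the strict order property, then $\PW(\infty,w)$ has a sample for every $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=w+1$ and $X=D^k$. The binary relations on $X$ that are invariant under the automorphisms of $\Gamma$ form a finite semigroup $M$ under composition. For a word $u=r_1\cdots r_m$ over $M$, a \emph{$u$-walk} from $a$ to $b$ is a sequence $a=a_0,\ldots,a_m=b$ in $X$ with $(a_{i-1},a_i)\in r_i$ for all $i$. Such a walk exists exactly when $(a,b)\in[u]$.

Let $L$ be a set of words. A set $Y\subseteq X$ \emph{covers $L$ at $(a,b)$} if, for every $u\in L$ with $(a,b)\in[u]$, some $u$-walk from $a$ to $b$ has all its inner points in $Y$. The \emph{cost} of $L$ is the least $N$ such that $L$ has a cover of size at most $N$ at every pair. The cost of a union is at most the sum of the costs.

Let $H_h(n)$ be the set of words of length at most $n$ and height at most $h$, and let $N_h(n)$ be its cost. Then $N_0(n)=0$. For an idempotent $e$, let $E_{h,e}(n)$ be the set of words of length at most $n$ that are concatenations of one or more \emph{factors}, each of height at most $h$ and with product $e$. Let $J_{h,e}(n)$ be its cost. We have
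\begin{equation}\label{eq:height}
N_{h+1}(n)\le N_h(n)+|M|^2\bigl(2N_h(n)+1\bigr)+\sum_e J_{h,e}(n).
\end{equation}
The middle term accounts for concatenations of two words. For each pair $r,r'\in M$ with $(a,b)\in rr'$, we choose $c$ with $(a,c)\in r$ and $(c,b)\in r'$, and we take $c$ together with covers of $H_h(n)$ at $(a,c)$ and $(c,b)$.

It remains to bound $J_{h,e}$. Only pairs $(a,b)\in e$ matter here. Note that $e$ is transitive and that $e=e^\ell$ for every $\ell\ge1$.

\begin{claim}\label{cl:halve}
For finite $n$, we have $J_{h,e}(n)\le 2J_{h,e}(\lfloor n/2\rfloor)+4N_h(n)+2$.
\end{claim}

Choose $c,c'$ with $(a,c),(c,c'),(c',b)\in e$. All four pairs in $\{a,c\}\times\{c',b\}$ belong to $e$. Let $Y$ consist of $c$, $c'$, covers of $H_h(n)$ at these four pairs, and covers of $E_{h,e}(\lfloor n/2\rfloor)$ at $(a,c)$ and $(c',b)$.

Every $u\in E_{h,e}(n)$ can be written as $u'vu''$, where $v$ is a factor and the possibly empty words $u',u''$ have length at most $n/2$. If both are non-empty, we follow $u'$ from $a$ to $c$, then $v$ from $c$ to $c'$, and then $u''$ from $c'$ to $b$. If $u'$ is empty, we start $v$ at $a$ instead, and if $u''$ is empty, we end $v$ at $b$. In every case the inner points can be taken from $Y$. This proves the claim.

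\begin{claim}\label{cl:loop}
If $\Gamma$ does not have the strict order property, then $J_{h,e}(\infty)\le 4N_h(\infty)+1$.
\end{claim}

The relation $e\setminus e^{-1}$ is a definable strict partial order, so for some $\ell$ it has no chain with $\ell$ elements. Take a walk $a,c_1,\ldots,c_\ell,b$ with all steps in $e$. There is an $i$ with $(c_{i+1},c_i)\in e$. By transitivity, $c=c_i$ satisfies $(a,c),(c,c),(c,b)\in e$. We can now pass through $c$ between any two consecutive factors. It thus suffices to take $c$ and covers of $H_h(\infty)$ at $(a,b)$, $(a,c)$, $(c,c)$ and $(c,b)$. This proves the claim.

\medskip
Suppose that $N_h(n)\le K n(\log 2n)^h$ for all finite $n\ge1$. Since $J_{h,e}(0)=0$, Claim~\ref{cl:halve} gives
\[
J_{h,e}(n)\le\sum_{i=0}^{\lfloor\log n\rfloor}2^i\bigl(4N_h(\lfloor n/2^i\rfloor)+2\bigr)\le(4K+2)\,n(\log 2n)^{h+1}.
\]
By~\eqref{eq:height} and induction, $N_h(n)=O(n(\log 2n)^h)$ for each $h$, with a constant that depends only on $h$ and $|M|$. If $\Gamma$ does not have the strict order property, then~\eqref{eq:height} and Claim~\ref{cl:loop} show that $N_h(\infty)$ is finite for each $h$.

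We now build the sample. Let $h=9|M|$. Choose a representative $(a,b)$ of each orbit on $X^2$, and a smallest cover of $H_h(n)$ at each representative. Let $S$ be the set of all entries of the representatives and of the tuples in these covers. Then $|S|\le k|M|(N_h(n)+2)$.

Consider a non-empty instance in $\PW(n,w)$ with a solution $g$. It has a path decomposition whose bags are non-empty and can be listed as $k$-tuples $\bar x_0,\ldots,\bar x_m$ with $1\le m\le n$. After applying an automorphism, we may assume that $(g(\bar x_0),g(\bar x_m))$ is a representative $(a,b)$. Let $r_i$ be the orbit of $(g(\bar x_{i-1}),g(\bar x_i))$ and let $u=r_1\cdots r_m$. Then $(a,b)\in[u]$, and $u\in H_h(n)$ by Theorem~\ref{thm:simon}. Hence some $u$-walk lies in $S^k$, and Lemma~\ref{lem:move} turns it into a solution with values in $S$.
\end{proof}

\section{Tight Lower Bounds}\label{sec:lower}

We next show that Theorem~\ref{thm:upper}, applied to the model-complete core, is optimal up to polylogarithmic factors. First we express the dividing line in terms of the CSP itself. An \emph{order gadget} for $\Gamma$ is a pp-formula $\phi(\bar x,\bar y)$, with $\bar x$ and $\bar y$ of equal length, that defines a digraph on tuples with arbitrarily long walks and no directed cycle. Loops count as cycles. Both conditions concern the satisfiability of chains and rings of copies of $\phi$, so they depend only on which instances are satisfiable.

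\begin{lemma}\label{lem:gadget}
An $\omega$-categorical language with an order gadget has the strict order property. Conversely, if $\Gamma^{\rm c}$ has the strict order property, then $\Gamma$ has an order gadget.
\end{lemma}
\begin{proof}
The transitive closure of the digraph defined by an order gadget is a strict partial order with arbitrarily long chains. It is invariant under automorphisms and hence definable.

For the converse, let $\prec$ witness the strict order property in $\Gamma^{\rm c}$, and colour the pairs $a\prec b$ by their orbits. By Ramsey's theorem, one of these finitely many orbits has arbitrarily long walks. It has no cycle because it is contained in $\prec$, and it is pp-definable.
\end{proof}

A chain of $m$ distinct $k$-tuples may use as few as $m^{1/k}$ values. To obtain a linear bound, we use Lachlan's observation~\cite{Lachlan} that one variable suffices to witness the strict order property. We include a proof for our setting. For $\Phi\subseteq D^l\times D^k$, write $\Phi(a)=\{b\mid(a,b)\in\Phi\}$.

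\begin{lemma}\label{lem:lachlan}
An $\omega$-categorical structure with the strict order property has a definable relation $\Phi\subseteq D^l\times D$ such that the sets $\Phi(a)$ contain arbitrarily long chains under proper inclusion.
\end{lemma}
\begin{proof}
A definable $\Phi\subseteq D^l\times D^k$ with such chains exists for some $k$: take $\Phi(a)=\{b\mid b\prec a\}$. Choose $k$ minimal, and suppose that $k\ge2$.

For $c\in D^{k-1}$, consider the fibre $\Phi(a,c)=\{b\in D\mid(c,b)\in\Phi(a)\}$. By minimality, chains of fibres have at most $t$ members for some $t$. Let $\eta(a,c)\in[t]$ be the largest size of a chain of fibres with top element $\Phi(a,c)$. This function is invariant under automorphisms, so the relations given by $\Phi_j(a)=\{c\mid\eta(a,c)\ge j\}$ for $j\in[t]$ are definable.

If $\Phi(a)\subsetneq\Phi(a')$, then $\Phi(a,c)\subseteq\Phi(a',c)$ for all $c$, and one of these inclusions is proper. Hence $\Phi_j(a)\subseteq\Phi_j(a')$ for all $j$, again with one proper inclusion. It follows that some $\Phi_j$ has arbitrarily long chains, which contradicts the choice of $k$.
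\end{proof}

We can now prove the dichotomy. By Proposition~\ref{prop:patch}, it applies to all patchwork languages.

\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a finite language with an $\omega$-categorical template. Exactly one of the following holds.
\begin{enumerate}
\item $\Gamma^{\rm c}$ does not have the strict order property, $\Gamma$ has no order gadget, and $\PW(\infty,w)$ has a sample for every $w$.
\item $\Gamma^{\rm c}$ has the strict order property, $\Gamma$ has an order gadget, and there are a constant $c$ and a function $f$ such that, for all $w\ge c$ and $n\ge1$,
\[
\lfloor n/c\rfloor\le\spw_\Gamma(n,w)\le f(w)\cdot n(\log 2n)^{f(w)}.
\]
The lower bound holds for every structure that simulates $\Gamma$ on $\PW(n,w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\Gamma=\Gamma^{\rm c}$. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:gadget}, only the lower bound remains. Take $\Phi$ from Lemma~\ref{lem:lachlan}. Fix a pp-definition of each orbit of $(2l+1)$-tuples, and let $c$ bound the number of variables, free and quantified, in each of these finitely many formulas. Let $m=\lfloor n/c\rfloor$; we may assume that $m\ge1$.

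Choose $a_0,\ldots,a_m$ with $\Phi(a_0)\subsetneq\cdots\subsetneq\Phi(a_m)$, and choose $b_i\in\Phi(a_i)\setminus\Phi(a_{i-1})$. For each $i\in[m]$, apply the definition of the orbit of $(a_{i-1},a_i,b_i)$ to variables $(\bar x_{i-1},\bar x_i,y_i)$, with fresh variables for the quantified ones. Eliminate equalities by identifying variables. The result is a satisfiable instance $\mathcal I$ with at most $cm\le n$ variables. The variable sets of the $m$ formulas form a path decomposition with bags of size at most $c$. The identifications preserve this, since each of them involves two variables in a common bag.

In every solution $g$, the sets $\Phi(g(\bar x_i))$ increase with $i$, and $g(y_i)$ first appears in the set with index $i$. Hence the values $g(y_i)$ are pairwise distinct. Identifying $y_i$ with $y_j$ for $i\ne j$ therefore gives an unsatisfiable instance. Its pathwidth is at most $c$, as we can put the merged variable in every bag.

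If $\F$ simulates $\Gamma$ on $\PW(n,w)$, then $\mathcal I$ has a solution over $\F$, but none of the merged instances has one. This solution is injective on $y_1,\ldots,y_m$, so $|\F|\ge m$.
\end{proof}

The first case includes all finite languages that are definable over equality or the random graph, since these structures do not have the strict order property. The second case includes Allen's Interval Algebra, RCC5, RCC8 and partial-order time, where precedence or proper inclusion is an order gadget.

The polylogarithmic factor cannot be removed in general. The following argument adapts a counting technique for tree labellings due to Alstrup et al.~\cite{ABR}.

\begin{observation}
If $\Gamma$ consists of the basic relations of Allen's Interval Algebra, then $\spw_\Gamma(n,2)=\Omega(n\log n)$.
\end{observation}
\begin{proof}
It suffices to consider $n=4^m$. For $0\le j\le m$, take $n/4^j$ chains of $4^j$ interval variables. Within a chain, each interval is \emph{during} the previous one. The outermost interval of each chain \emph{precedes} that of the next chain. This instance has pathwidth at most $2$.

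Let $S_j$ be the image of a solution inside a given sample. It has $n$ elements. Two of them intersect if and only if they belong to the same chain. For $i<j$, a chain of $S_j$ therefore shares elements with at most one chain of $S_i$, so $|S_i\cap S_j|\le n4^{i-j}$. Each $S_j$ thus has at least $2n/3$ elements outside $S_0\cup\cdots\cup S_{j-1}$, and the sample has at least $2n(m+1)/3$ elements.
\end{proof}

\section{Beyond Pathwidth}\label{sec:tw}

We now turn to treewidth. We first consider arbitrary languages with an $\omega$-categorical template, and then determine the sample size for RCC5, RCC8 and partial-order time.

\subsection{General Languages}

\begin{proposition}\label{prop:poly}
If a finite language $\Gamma$ has an $\omega$-categorical template, then there is a function $f$ with $\stw_\Gamma(n,w)\le n^{f(w)}$ for all $n\ge2$.
\end{proposition}
\begin{proof}
Assume that $\Gamma$ is $\omega$-categorical. Every instance in $\TW(n,w)$ has a rooted tree decomposition of width at most $3w+2$ and depth at most $h=O(\log n)$~\cite{Bodlaender}. We may assume that it has at least two nodes. After adding one fixed variable to all bags, we can list each bag as a $k$-tuple with $k=3w+4$.

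Let $t$ be the number of orbits of $2k$-tuples, and let $Y_0$ contain one tuple from each orbit of $k$-tuples. For each $a\in Y_i$ and each orbit that contains some pair $(a,b)$, put one such $b$ into $Y_{i+1}$. Then $|Y_i|\le t^{i+1}$. Given a solution, we can choose tuples for the nodes from the root downwards, using $Y_i$ at depth $i$, so that Lemma~\ref{lem:move} applies. The entries of $Y_0,\ldots,Y_h$ thus form a sample of size at most $k(h+1)t^{h+1}$.
\end{proof}

The absence of an order gadget no longer guarantees bounded samples. Hrushovski's construction gives an $\omega$-categorical graph $(D;E)$ in which every vertex has infinite degree and every finite set $Z$ spans at most $2|Z|$ edges; see~\cite{EHN}. The graphs produced by this construction do not have the strict order property~\cite{EW}.

\begin{proposition}\label{prop:sparse}
The language $\Gamma=(D;E,\ne)$ has a sample for $\PW(\infty,w)$ for every $w$, but $\stw_\Gamma(n,5)=\Omega(\log n)$.
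\end{proposition}
\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}. Let $\mathcal I_h$ be the complete $5$-ary tree of depth $h$, with $E$ on its edges and $\ne$ between siblings. It is satisfiable and has treewidth at most $5$. We show that every set $S$ containing a solution has more than $h$ elements.

Let $S_j$ be the set of values of the root in solutions of $\mathcal I_j$ inside $S$. Then $S=S_0\supseteq S_1\supseteq\cdots\supseteq S_h\ne\varnothing$. If $|S|\le h$, then $S_j=S_{j+1}$ for some $j<h$. Every vertex of $S_j$ then has five neighbours in $S_j$, so $S_j$ spans more than $2|S_j|$ edges. This is a contradiction.
\end{proof}

\subsection{Samples for Partial Orders and Regions}

RCC8 has $2^{\Theta(w^2)}$ complete certificates on $w$ variables~\cite{DJOO}, so the proof of Proposition~\ref{prop:poly} gives it samples of size $n^{O(w^2)}$. We reduce the exponent to $O(w)$. The idea is to record how a variable relates to its ancestors in a forest, without recording how the ancestors relate to each other.

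The \emph{height} of a rooted forest is the largest number of vertices on a path from a root to a leaf. Every vertex counts as its own ancestor. An \emph{elimination forest} of an instance is a rooted forest on its variables in which, of any two variables adjacent in the primal graph, one is an ancestor of the other.

\begin{lemma}\label{lem:preorder}
For every $d$ there is a preorder $(U_d,\preceq)$ with at most $4^d$ elements and the following property. For every rooted forest of height at most $d$ and every preorder $\le$ on its vertices, there is a map $\lambda$ into $U_d$ such that $u\le v\Leftrightarrow\lambda(u)\preceq\lambda(v)$ whenever one of $u,v$ is an ancestor of the other.
\end{lemma}
\begin{proof}
Let $U_d$ consist of the pairs $(\alpha,\beta)$ of intersecting subsets of $[d]$. Put $(\alpha,\beta)\preceq(\alpha',\beta')$ if there is a \emph{witness} $j$ with
\[
j\in\alpha\cap\beta',\qquad\alpha'\cap[j]\subseteq\alpha,\qquad\beta\cap[j]\subseteq\beta'.
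\]
This relation is reflexive. Suppose that $j$ witnesses $(\alpha,\beta)\preceq(\alpha',\beta')$ and $j'$ witnesses $(\alpha',\beta')\preceq(\alpha'',\beta'')$. For $i=\min(j,j')$, we have $\alpha''\cap[i]\subseteq\alpha$ and $\beta\cap[i]\subseteq\beta''$. If $i=j$, then $i\in\alpha$ and $i\in\beta'\cap[j']\subseteq\beta''$. If $i=j'$, then $i\in\beta''$ and $i\in\alpha'\cap[j]\subseteq\alpha$. So $i$ is a witness, and $\preceq$ is transitive.

For a vertex $v$ with ancestors $v_1,\ldots,v_m=v$, listed from the root, set
\[
\lambda(v)=\bigl(\{i\in[m]\mid v\le v_i\},\ \{i\in[m]\mid v_i\le v\}\bigr).
\]
Let $u$ and $v$ be as in the statement, and let $z_1,\ldots,z_m$ be their common ancestors, so that $z_m\in\{u,v\}$. If $u\le v$, then $m$ witnesses $\lambda(u)\preceq\lambda(v)$, by transitivity of $\le$. Conversely, every witness $j$ is at most $m$ and satisfies $u\le z_j\le v$.
\end{proof}

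To pass from preorders to regions, we use a two-level topological space, as is customary for RCC8~\cite{Renz}.

\begin{lemma}\label{lem:regions}
Let $\rP,\rN,\DR,\DC$ be binary relations on a finite set $W$ such that
\begin{enumerate}
\item[(R1)] $\rP$ is a preorder, $\rN\subseteq\rP$ and $\rP\circ\rN\circ\rP\subseteq\rN$;
\item[(R2)] $\DR$ and $\DC$ are symmetric and irreflexive, and $\DC\subseteq\DR$;
\item[(R3)] if $\rP(x',x)$, then $\DR(x,y)\Rightarrow\DR(x',y)$ and $\DC(x,y)\Rightarrow\DC(x',y)$;
\item[(R4)] if $\DR(x,z)$ and $\rN(y,z)$, then $\DC(x,y)$.
\end{enumerate}
Then there are regions $\rho(x)$, for $x\in W$, in some topological space such that each of the four predicates holds for $(\rho(x),\rho(y))$ exactly when the corresponding relation holds for $(x,y)$.
\end{lemma}
\begin{proof}
A \emph{cell} is a subset of $W$ that is closed upwards under $\rP$ and contains no pair in $\DR$. A \emph{link} is a pair $(p,q)$ of cells such that $p\cup q$ contains no pair in $\DC$, and such that $x\in p\cup q$ and $\rN(x,y)$ imply $y\in p\cap q$. The points of our space are the cells and the links. A set is open if, together with each link $(p,q)$, it contains $p$ and $q$.

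Let $\rho(x)$ be the closure of the open set of all cells containing $x$. It consists of these cells and of the links with $x\in p\cup q$. Its interior consists of these cells and of the links with $x\in p\cap q$. By the definitions of cells and links, together with $\rN\subseteq\rP$ and $\DC\subseteq\DR$, each relation that holds for $(x,y)$ also holds for $(\rho(x),\rho(y))$.

For the converse, let $P_x=\{z\mid\rP(x,z)\}$ and $N_x=\{z\mid\rN(x,z)\}$. By (R1)--(R3), both sets are cells and $(P_x,N_x)$ is a link. In particular, $\rho(x)\ne\varnothing$.
\begin{itemize}
\item If $\rP(x,y)$ fails, then $P_x\in\rho(x)\setminus\rho(y)$.
\item If $\rN(x,y)$ fails, then $(P_x,N_x)\in\rho(x)\setminus\rho(y)^\circ$.
\item If $\DR(x,y)$ fails, then $P_x\cup P_y$ is a cell by (R2) and (R3), and it lies in both interiors.
\item If $\DC(x,y)$ fails, then $p=P_x\cup N_y$ is a cell. Indeed, $\DR(z,z')$ with $z\in P_x$ and $z'\in N_y$ would give $\DR(x,z')$ by (R3), and then $\DC(x,y)$ by (R4). Likewise, $q=P_y\cup N_x$ is a cell. The set $p\cup q=P_x\cup P_y$ contains no pair in $\DC$, by (R2) and (R3). Every $\rN$-successor of one of its elements lies in $N_x\cup N_y\subseteq p\cap q$. So $(p,q)$ is a link in $\rho(x)\cap\rho(y)$.\qedhere
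\end{itemize}
\end{proof}

\begin{lemma}\label{lem:rccupper}
Let $\Gamma\subseteq\boole{\B_{\rm RCC8}}$ be finite. The class of instances that have an elimination forest of height at most $d$ has a sample of size at most $2^{32d}$.
\end{lemma}
\begin{proof}
Preorder $V=U_{4d}\times U_{4d}$ by letting $(s,t)\le(s',t')$ if $s\preceq s'$ and $t'\preceq t$. The map $(s,t)^*=(t,s)$ is an order-reversing involution. Let $W$ be the set of pairs $x=(i_x,c_x)\in V^2$ with $i_x\le c_x$ and $i_x\not\le i_x^*$. Here $c_x$ stands for a region, $i_x$ for its interior and $*$ for complementation. We have $|W|\le(4^{4d})^4=2^{32d}$. Define
\[
\begin{array}{llll}
\rP(x,y): & i_x\le i_y\text{ and }c_x\le c_y, \quad & \DR(x,y): & i_x\le c_y^*\text{ and }c_x\le i_y^*,\\
\rN(x,y): & c_x\le i_y, & \DC(x,y): & c_x\le c_y^*.
\end{array}
\]
Conditions (R1) and (R3) follow from transitivity and from $i_x\le c_x$. The relations $\DR$ and $\DC$ are symmetric because $*$ is an order-reversing involution. If $\DC(x,y)$, then $i_x\le c_x\le c_y^*\le i_y^*$, which gives $\DR(x,y)$. If $\DR(x,x)$, then $i_x\le c_x\le i_x^*$, which is excluded. This proves (R2). For (R4), the assumptions give $c_x\le i_z^*\le c_y^*$. Let $\rho$ be given by Lemma~\ref{lem:regions}.

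Consider an instance with an elimination forest of height at most $d$ and a solution $g$ by regions. Replace each variable $v$ in the forest by a path of four vertices that carry the sets $g(v)^\circ$, $g(v)$ and their complements. Preorder the new vertices by inclusion of their sets, and take a map $\lambda$ into $U_{4d}$ from Lemma~\ref{lem:preorder}. For a vertex $z$, let $\bar z$ be the vertex of the same variable that carries the complement, and put $\mu(z)=(\lambda(z),\lambda(\bar z))\in V$. Then $\mu(\bar z)=\mu(z)^*$. If $z$ and $z'$ belong to equal or adjacent variables, then $\mu(z)\le\mu(z')$ holds exactly when the set of $z$ is contained in that of $z'$.

Map $v$ to the pair $x_v$ formed by the $\mu$-values of its vertices for $g(v)^\circ$ and $g(v)$. Since $g(v)^\circ$ is non-empty, $x_v\in W$. Two regions have disjoint interiors exactly when each is disjoint from the interior of the other. Hence, for equal or adjacent variables $u$ and $v$, the four predicates have the same truth values on $(g(u),g(v))$, on $(x_u,x_v)$ and on $(\rho(x_u),\rho(x_v))$. The variables of a constraint are pairwise equal or adjacent, so $v\mapsto\rho(x_v)$ is a solution. The regions $\rho(x)$ do not depend on the instance, so they form a satisfiable simulating structure and give the required sample.
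\end{proof}

\subsection{Labelling Coloured Trees}

The lower bound rests on a statement about trees. Identify the nodes of the complete binary tree of depth $d$ with the binary strings of length at most $d$. Let $x\wedge y$ be the lowest common ancestor of $x$ and $y$. A \emph{colouring} $C$ assigns a colour $C_z\in[q]$ to every inner node $z$.

\begin{lemma}\label{lem:labels}
Let $d\ge1$ and $q\ge2$. Suppose that, for every colouring $C$, each leaf $x$ has a label $\Lambda_x(C)$ from a finite set $L$. Suppose also that, for all distinct leaves $x$ and $y$, the colour $C_{x\wedge y}$ is determined by $x$, $y$, $\Lambda_x(C)$ and $\Lambda_y(C)$. Then $\log|L|\ge(d\log q)/40$.
\end{lemma}

Thus, up to a constant factor, a leaf can do no better than to store the colours of all its ancestors. Counting colourings gives only about $\log q$ bits, and the task is to show that the costs of different levels add up. We do so by conditioning on the labels of a sparse random set of leaves, an idea familiar from correlation rounding~\cite{RT}. These labels determine the top of the tree but say little about a typical subtree far below it.

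We use Shannon entropy $H$ and mutual information $I$. For a tuple $C'$ of $m$ random colours, let $\df(C')=m\log q-H(C')$, and define $\df(C'\mid Z)$ with conditional entropy. This \emph{deficiency} is non-negative. By subadditivity of entropy, the deficiency of a tuple is at least the sum of the deficiencies of disjoint subtuples.

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
A \emph{scheme} of depth $t\ge1$ consists of a random colouring $C$ of the tree of depth $t$ and random leaf labels $\Lambda=(\Lambda_x)_x$ with finite range, such that $C_{x\wedge y}$ is a function of $(\Lambda_x,\Lambda_y)$ for all distinct leaves $x,y$. The distribution of $C$ is arbitrary. The \emph{weight} of the scheme is
\[
2^{-t}\Bigl(\sum_xH(\Lambda_x)-H(\Lambda\mid C)\Bigr)+\df(C).
\]
Both summands are non-negative. Let $R(t)$ be the infimum of the weights of all schemes of depth $t$. If $t=1$, then the first summand is at least $I(\Lambda;C)/2=H(C)/2$. Hence $R(1)\ge(\log q)/2$.

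We will prove that, for all $t,g\ge1$,
\begin{equation}\label{eq:double}
(1+2^{-g})\,R(2t+g)\ge(2-2^{-t-g})\,R(t).
\end{equation}
Fix a scheme of depth $2t+g$ and let $m=2^{t+g}$. The tree has $m2^t$ leaves. Write the weight as $r+\delta$, where $\delta=\df(C)$ and
\[
m2^tr=\sum_xH(\Lambda_x)-H(\Lambda\mid C).
\]
Let $C^{\rm top}$ be the tuple of colours at depth less than $t$, let $C^{\rm rest}$ be the tuple of the other colours, and let $\delta_0=\df(C^{\rm top})$. Then $0\le\delta_0\le\delta$.

For each node $u$ at depth $t$, choose one of the $m$ leaves below $u$ uniformly and independently, and call it $s_u$. Let $S$ be the set of chosen leaves and let $\Lambda_S$ be the tuple of their labels. All entropies below are computed for a fixed $S$, and $\Ex$ denotes the average over $S$. Note that $C^{\rm top}$ is a function of $\Lambda_S$. Put
\[
G=\frac1{m2^t}\,\Ex\sum_{x\notin S}I(\Lambda_x;\Lambda_S).
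\]

\begin{claim}\label{cl:top}
$G\ge(1-1/m)R(t)-\delta_0$.
\end{claim}

For a leaf $x$ below $u$, let $J_x=I\bigl(\Lambda_x;\,C^{\rm top},(\Lambda_{s_{u'}})_{u'\ne u}\bigr)$. Then $I(\Lambda_x;\Lambda_S)\ge J_x$. Since $J_x$ does not depend on the choice of $s_u$,
\[
\Ex\sum_{x\notin S}J_x=\Bigl(1-\frac1m\Bigr)\sum_x\Ex J_x=(m-1)\,\Ex\sum_uJ_{s_u}.
\]
For each $S$, the pair $(C^{\rm top},\Lambda_S)$ is a scheme of depth $t$. The chain rule and the definition of $R(t)$ give
\[
\sum_uJ_{s_u}\ge\sum_uH(\Lambda_{s_u})-H(\Lambda_S\mid C^{\rm top})\ge2^t\bigl(R(t)-\delta_0\bigr).
\]
Thus $G\ge(1-1/m)(R(t)-\delta_0)$, and the claim follows.

\begin{claim}\label{cl:bottom}
$R(t)\le r-G+\delta-\delta_0+2^{-g}r$.
\end{claim}

For each of the $m$ nodes $v$ at depth $t+g$, let $C^v$ and $\Lambda^v$ be the colours and labels in the subtree rooted at $v$. Conditioned on any value of $\Lambda_S$, they form a scheme of depth $t$. Averaging over $v$ and over the value of $\Lambda_S$, we obtain
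\begin{equation}\label{eq:average}
\begin{split}
R(t)\le{}&\frac1{m2^t}\Bigl(\sum_xH(\Lambda_x\mid\Lambda_S)-\sum_vH(\Lambda^v\mid C^v,\Lambda_S)\Bigr)\\
&+\frac1m\sum_v\df(C^v\mid\Lambda_S).
\end{split}
\end{equation}
For the first term, we use
\begin{align*}
\sum_xH(\Lambda_x\mid\Lambda_S)&=\sum_{x\notin S}\bigl(H(\Lambda_x)-I(\Lambda_x;\Lambda_S)\bigr),\\
\sum_vH(\Lambda^v\mid C^v,\Lambda_S)&\ge H(\Lambda\mid C,\Lambda_S)\ge H(\Lambda\mid C)-\sum_{x\in S}H(\Lambda_x).
\end{align*}
Its average over $S$ is therefore at most $r-G$.

For the second term, note that $H(C^{\rm rest}\mid\Lambda_S)=H(C\mid\Lambda_S)=H(C)-I(C;\Lambda_S)$. Hence
\begin{align*}
\sum_v\df(C^v\mid\Lambda_S)&\le\df(C^{\rm rest}\mid\Lambda_S)\\
&=\delta-\delta_0-H(C^{\rm top})+I(C;\Lambda_S)\le\delta-\delta_0+I(C;\Lambda_S).
\end{align*}
Order the leaves, and let $\Lambda_{<x}$ be the labels of all leaves before $x$. By the chain rule,
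\[
I(C;\Lambda_S)=H(\Lambda_S)-H(\Lambda_S\mid C)\le\sum_{x\in S}\bigl(H(\Lambda_x)-H(\Lambda_x\mid C,\Lambda_{<x})\bigr).
\]
The summands do not depend on $S$, and their sum over all leaves is $m2^tr$. Each leaf lies in $S$ with probability $1/m$, so $\Ex\,I(C;\Lambda_S)\le2^tr$. The average of the second term of~\eqref{eq:average} is thus at most $(\delta-\delta_0+2^tr)/m\le\delta-\delta_0+2^{-g}r$. This proves the claim.

\medskip
Claims~\ref{cl:top} and~\ref{cl:bottom} give $(2-1/m)R(t)\le(1+2^{-g})r+\delta$, which implies~\eqref{eq:double}. In particular, $R(2t+g)\ge2(1-2^{1-g})R(t)$.

Let $t_0=1$ and $t_{i+1}=2t_i+(i+3)$, so that $t_i=5\cdot2^i-i-4$. Then
\[
R(t_i)\ge2^iR(1)\prod_{j\ge0}(1-2^{-j-2})\ge2^{i-2}\log q,
\]
since the product is at least $1-\sum_{j\ge0}2^{-j-2}=1/2$. Choose $i$ with $t_i\le d<t_{i+1}$. Then $2^i>d/10$. Take the labelling from the statement with a uniformly random colouring, and restrict it to the subtree below a node at depth $d-t_i$. This is a scheme of depth $t_i$ with deficiency $0$ and weight at most $\log|L|$. Hence $\log|L|\ge(d\log q)/40$.
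\end{proof}

\subsection{The Optimal Sample Size}

We now encode coloured trees as constraint networks. Constraints within a bag fix a $k\times k$ binary matrix, and chains of inclusions carry this matrix down to the leaves.

\begin{theorem}\label{thm:rcc}
Let $\B$ be $\B_{\rm PTA}$, $\B_{\rm RCC5}$ or $\B_{\rm RCC8}$, and let $\Gamma$ be a finite language with $\B\subseteq\Gamma\subseteq\boole{\B}$. For $11\le w\le n/2$,
\[
\log\stw_\Gamma(n,w)=\Theta\bigl(w\log(n/w)\bigr),
\]
with absolute constants. The lower bound holds for every structure that simulates $\Gamma$ on $\TW(n,w)$.
\end{theorem}
\begin{proof}
In a graph of treewidth at most $w$, one can delete at most $w+1$ vertices so that each remaining component has at most half of the vertices. After $\lceil\log(n/w)\rceil$ rounds, all components have at most $w$ vertices. This gives an elimination forest of height at most $(w+1)\lceil\log(n/w)\rceil+w$, and the upper bound follows from Lemma~\ref{lem:rccupper}.

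For the lower bound, let $k=\lfloor(w+1)/12\rfloor\ge1$ and $d=\lfloor\log(n/w)\rfloor\ge1$. We colour the inner nodes of the binary tree of depth $d$ with $k\times k$ binary matrices, so $q=2^{k^2}$. Let $C$ be such a colouring.

For each node $v$ and each $i\in[k]$, introduce variables $a^-_{v,i},a^+_{v,i},b^-_{v,i},b^+_{v,i}$. At a leaf $x$, the variables $a^-_{x,i}$ and $a^+_{x,i}$ are one and the same variable $a_{x,i}$, and likewise for $b_{x,i}$. Impose the following constraints.
\begin{enumerate}
\item[(C1)] For each child $v'$ of $v$ and each $i\in[k]$,
\[
a^-_{v,i}\subseteq a^-_{v',i},\quad a^+_{v',i}\subseteq a^+_{v,i},\quad b^-_{v,i}\subseteq b^-_{v',i},\quad b^+_{v',i}\subseteq b^+_{v,i}.
\]
\item[(C2)] For each inner node $z$ and all $i,j$ with $C_z(i,j)=1$, \ $a^+_{z0,i}\subseteq b^-_{z1,j}$.
\item[(C3)] For each inner node $z$ and all $i,j$ with $C_z(i,j)=0$, \ $a^-_{z0,i}\not\subseteq b^+_{z1,j}$.
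\end{enumerate}
There are fewer than $8k2^d\le w2^d\le n$ variables. For each inner node $z$, form a bag from the variables of $z$, $z0$ and $z1$. This gives a tree decomposition of width at most $12k-1\le w$.

\begin{claim}
The constraints are satisfiable.
\end{claim}

View each inclusion in (C1) and (C2) as an arc from its left side to its right side. Assign to each variable the set of all variables from which it is reachable, including itself. These sets are regions in a discrete space, and inclusion between them is reachability. Hence (C1) and (C2) hold.

Consider a directed path from $a^-_{z0,i}$ to $b^+_{z1,j}$. It uses exactly one arc from (C2), and this arc has the form $a^+_{z'0,i}\to b^-_{z'1,j}$. Before the arc, the path descends from $z0$ to a leaf $x$ and ascends to $z'0$. After the arc, it descends from $z'1$ to a leaf $y$ and ascends to $z1$. Therefore $z=x\wedge y=z'$ and $C_z(i,j)=1$. This shows that (C3) holds, and proves the claim.

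\medskip
Replace each constraint by the relation of $\B$ that holds in this solution. Every relation of $\B$ implies either $\subseteq$ or $\not\subseteq$, so each new constraint implies the old one. We obtain a satisfiable instance $\mathcal I_C\in\TW(n,w)$ of CSP$(\Gamma)$.

Let $\F$ simulate $\Gamma$ on $\TW(n,w)$. For each $C$, fix a solution $h_C$ of $\mathcal I_C$ over $\F$, and label each leaf $x$ by
\[
\Lambda_x(C)=\bigl(h_C(a_{x,i}),\,h_C(b_{x,i})\bigr)_{i\in[k]}.
\]

\begin{claim}
For distinct leaves $x$ and $y$, the labels $\Lambda_x(C)$ and $\Lambda_y(C)$ determine $C_{x\wedge y}$.
\end{claim}

Let $z=x\wedge y$, and assume that $x$ lies below $z0$ and $y$ below $z1$. Suppose that $C$ and $C'$ give the same labels to $x$ and $y$, while $C_z(i,j)=1$ and $C'_z(i,j)=0$. The instances $\mathcal I_C$ and $\mathcal I_{C'}$ contain paths of constraints that imply, respectively,
\begin{align*}
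&a_{x,i}\subseteq\cdots\subseteq a^+_{z0,i}\subseteq b^-_{z1,j}\subseteq\cdots\subseteq b_{y,j},\\
&a_{x,i}\supseteq\cdots\supseteq a^-_{z0,i}\not\subseteq b^+_{z1,j}\supseteq\cdots\supseteq b_{y,j}.
\end{align*}
Glue the two paths at their endpoints. The resulting instance has at most $4d\le n$ variables and treewidth at most $2$. It is unsatisfiable over $\Gamma$, because it forces $a^-_{z0,i}\subseteq a_{x,i}\subseteq b_{y,j}\subseteq b^+_{z1,j}$. However, $h_C$ and $h_{C'}$ agree on the endpoints, so they combine into a solution over $\F$. This contradiction proves the claim.

\medskip
There are at most $|\F|^{2k}$ labels, so Lemma~\ref{lem:labels} gives $2k\log|\F|\ge dk^2/40$. Since $k\ge w/24$ and $d\ge\frac12\log(n/w)$, we conclude that $\log|\F|\ge w\log(n/w)/3840$.
\end{proof}

\section{Discussion and Future Research}

For RCC5, RCC8 and partial-order time, and for each sufficiently large fixed $w$, the optimal samples have size $n^{1+o(1)}$ at pathwidth $w$ and $n^{\Theta(w)}$ at treewidth $w$. The algorithm of Dabrowski et al.~\cite{DJOO} takes linear time in both cases. It can discard a solution once it has recorded the behaviour on a bag, whereas a value in a sample must be consistent with all solutions that use it. Theorem~\ref{thm:rcc} measures the price of this requirement.

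Lemma~\ref{lem:labels} also applies to graphs. Given a colouring by $k\times k$ binary matrices, take vertices $(x,i)$ for all leaves $x$ and all $i\in[k]$. For $x$ to the left of $y$, join $(x,i)$ and $(y,j)$ when $C_{x\wedge y}(i,j)=1$. These graphs have $n=k2^d$ vertices and clique-width at most $2k$. By the lemma, a graph that contains all of them as induced subgraphs has at least $(n/k)^{k/40}$ vertices. Bonnet et al.~\cite{Bonnet} discuss the possibility of an exponent that is independent of the clique-width, and this bound excludes it.

The main question that we leave open is which patchwork languages have a sample for $\TW(\infty,w)$ for every $w$. By Theorem~\ref{thm:dichotomy}, the absence of an order gadget is necessary. Proposition~\ref{prop:sparse} shows that it is not sufficient for $\omega$-categorical languages in general, but we know of no counterexample among patchwork languages. It would also be interesting to characterise the languages whose treewidth samples have size $f(w)\cdot n^{O(1)}$. Allen's Interval Algebra is one of them, since intervals with endpoints in $[2n]$ always suffice.

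Finally, we have studied the size of samples and not the time needed to construct them. The exponent of $\log n$ in Theorem~\ref{thm:upper} comes from the size of a large semigroup. Determining the best exponent for the standard calculi would be a first step towards using these samples in finite-domain encodings.

\end{document}
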